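\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CS}{C_0^{\mathrm S}}
\newcommand{\CE}{C_0^{\mathrm E}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Asymptotically Tight Conditions for State Estimation over Sliding-Window Channels with One $q$-ary Error or Few Bit Errors per Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sliding-window symmetric channel may corrupt at most $d$ of any $n$ consecutive $q$-ary symbols. Its zero-error capacity $C_0$ is the threshold for estimating an unstable linear plant with bounded error, and is known to lie between $1-2h$ and $1-h$, where $h$ is the topological entropy of the noise. This factor of two is removed in two regimes. For $d=1$, it is shown that $C_0=\min\{1-2/n,\,1-h\}-o(1/n)$ as $n\to\infty$, uniformly over all prime powers $q$. For $q=2$ and every fixed $d$, it is shown that $C_0=1-h-O(n^{-1}\log\log n)$, while $h$ has order $n^{-1}\log n$. The same formulas give the capacity of the channel with $2d$ erasures per window. In these regimes they yield necessary conditions and sufficient conditions for bounded estimation that agree up to the stated error terms.
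\end{abstract}

\section{Introduction}
An unstable linear plant can be tracked with uniformly bounded error across a noisy channel when its topological entropy $h_{lin}$ is below the zero-error capacity $C_0$, and cannot be tracked when $h_{lin}>C_0$~\cite{matveev,nair}. Saberi, Farokhi and Nair~\cite{sfn19} carried this criterion over to channels with finite memory. They applied it to the non-stochastic sliding-window erasure (NSE) and symmetric (NSS) channels, which erase or alter at most $d$ of any $n$ consecutive symbols. Their later papers~\cite{sfn22,sfn20} treat general finite-state channels and determine the zero-error feedback capacity. Together, these works give
\begin{align}
1-\tfrac dn-h_{ch}\le C_0&\le 1-\tfrac dn &&\text{(NSE)},\label{oldE}\\
1-2h_{ch}\le C_0&\le 1-h_{ch} &&\text{(NSS)},\label{oldS}
\end{align}
where $h_{ch}$ is the topological entropy of the channel in question. In \eqref{oldS}, the rate lost to the noise is determined only up to a factor of two. Tightening the bounds is left as future work in~\cite{sfn19}.

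The main result of this paper (Theorem~\ref{thm:one}) is that, for the NSS channel with $d=1$,
\[
C_0=\min\{1-2/n,\;1-h_{ch}\}-o(1/n)
\]
as $n\to\infty$, uniformly over prime-power alphabet sizes. The number of check symbols needed per window is thereby determined up to an additive error that tends to zero. For binary NSS channels and any $d<n/2$, explicit bounds are proved which give $1-C_0\sim h_{ch}$ whenever $d=n^{o(1)}$ (Theorem~\ref{thm:bin}). Both results carry over to NSE channels with $2d$ erasures per window. They are preceded by elementary bounds valid for every alphabet (Theorems~\ref{thm:up} and~\ref{thm:low}), and followed by the resulting estimation conditions (Theorems~\ref{thm:estS} and~\ref{thm:estE}).

The closest earlier construction is the convolutional code of Wyner and Ash~\cite{wyner}. It corrects one error per window of length $n=(m+1)q^m$ with $m+1$ check symbols per window. Even at these lengths it stays a constant away from the optimum found here. The codes of Theorem~\ref{thm:one} keep its frame structure but replace its nested subspaces by nested sets that grow by a factor of only $1+\varepsilon$. These sets are built with the help of the nearly perfect block codes of Kabatiansky and Panchenko~\cite{kp}.

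The elementary bounds use standard ideas. Maximum distance separable (MDS) codes are a usual tool for sliding-window erasures~\cite{badr}, and an equivalence between errors and erasures for delay-constrained streaming codes appears in~\cite{bk}. Sphere-packing bounds for constrained error patterns are given in~\cite{justesen,kv}. The sliding-window capacities of~\cite{dey} concern oblivious jammers and vanishing error probability, which is a different problem.

In what follows, the input alphabet has $q\ge2$ letters, $\log$ is taken to base $q$, and $\ln$ is the natural logarithm. Rates are in $q$-ary symbols per channel use. The Hamming ball of radius one about the origin of $\F_q^L$ is written $B_L$.

\section{Sliding-Window Channel Models}
A set of integers is \emph{$(n,d)$-sparse} if any $n$ consecutive integers include at most $d$ of its elements.

\begin{defi}[NSE and NSS channels~\cite{sfn19}]
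The $(n,r)$ NSE channel erases the input symbols on an arbitrary $(n,r)$-sparse set of times. The $(n,d)$ NSS channel alters the input symbols arbitrarily on an arbitrary $(n,d)$-sparse set of times. There is no feedback.
\end{defi}

It is assumed throughout that $1\le r<n$ and $1\le d<n/2$. Let $M_N$ be the largest size of a length-$N$ code in which no two codewords can produce the same output. The zero-error capacity is $\sup_N N^{-1}\log M_N$. Concatenations of zero-error codes are zero-error, so the supremum is also the limit as $N\to\infty$. The two capacities are written $\CE(n,r)$ and $\CS(n,d)$. Both are positive, by $n$-fold repetition.

Regard the alphabet as an abelian group, and let $\cZ_N(d)$ be the set of words of length $N$ whose support is $(n,d)$-sparse. Put
\[
h(n,d):=\lim_{N\to\infty}\frac1N\log|\cZ_N(d)|,
\]
which makes sense for every $d\ge0$. This is the entropy $h_{ch}$ of the $(n,d)$ NSS channel. The entropy $h_{ch}$ of an NSE channel is defined in the same way, but counts only supports.

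\begin{prop}\label{prop:eq}
Two inputs of length $N$ are confusable over the $(n,r)$ NSE channel exactly when their difference lies in $\cZ_N(r)$. The $(n,d)$ NSS channel and the $(n,2d)$ NSE channel have the same zero-error codes. Hence
\[
\CS(n,d)=\CE(n,2d).
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:elem}.\end{proof}

\section{Upper Bounds using the Error--Erasure Equivalence}
Proposition~\ref{prop:eq} lets each channel inherit the known converse for the other.

\begin{thm}\label{thm:up}
For every $q\ge2$,
\[
\CE(n,r)\le 1-\max\{r/n,\;h(n,\lfloor r/2\rfloor)\},\qquad
\CS(n,d)\le 1-\max\{2d/n,\;h(n,d)\}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:elem}.\end{proof}

\section{Lower Bounds using Syndrome Codes}
Classical codes already improve on \eqref{oldE} and \eqref{oldS}, and they settle the case of short windows.

\begin{thm}\label{thm:low}
For every $q\ge2$,
\[
\CE(n,r)\ge1-h(n,r),\qquad \CS(n,d)\ge1-h(n,2d),
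\]
and these bounds strictly exceed the corresponding lower bounds in \eqref{oldE} and \eqref{oldS}. If $q$ is a prime power, then $\CE(n,r)=1-r/n$ when $n\le q+1$, and also when $r=2$ and $n\le2q$.
\end{thm}
\begin{proof}See Appendix~\ref{app:elem}.\end{proof}

For example, the binary $(3,1)$ NSE channel, for which \cite{sfn19} obtains $C_0\ge0.1152$, has $C_0=2/3$. The binary $(4,1)$ NSS channel has $C_0=1/2$.

For long windows over a fixed alphabet, Theorem~\ref{thm:low} does not remove the factor of two. The next two theorems do so in their respective ranges.

\begin{thm}[One error or two erasures per window]\label{thm:one}
For $n\ge3$ and $q\ge2$, define $\Delta(n,q)\ge0$ by
\[
\CS(n,1)=\CE(n,2)=1-\max\Big\{\frac2n,\;h(n,1)\Big\}-\frac{\Delta(n,q)}n .
\]
\begin{itemize}
\item[(a)] For all such $n$ and $q$, $\Delta(n,q)\le\log(3000\ln q)$.
\item[(b)] For every fixed prime power $q$, as $n\to\infty$,
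\begin{equation}\label{sharp}
n\big(1-\CS(n,1)\big)=n\,h(n,1)+o(1)=\log\frac{(q-1)n}{\ln n}+o(1).
\end{equation}
\item[(c)] The quantity $\Delta_n:=\sup\{\Delta(n,q):q\text{ a prime power}\}$ tends to $0$ as $n\to\infty$.
\end{itemize}
\end{thm}
\begin{proof}See Appendices~\ref{app:unif} and~\ref{app:sharp}.\end{proof}

\textbf{Remarks:} The zero-error feedback capacity of the $(n,1)$ NSS channel is $1-h(n,1)$~\cite{sfn20}. By \eqref{sharp}, over a fixed finite field, feedback saves only $o(1)$ symbols per window. The Wyner--Ash codes exceed \eqref{sharp} by $\log\frac{q\ln q}{q-1}+o(1)$, which is about $0.47$ bit for $q=2$. The lower bound in \eqref{oldS} corresponds to an excess of $(1+o(1))\log n$.

\begin{thm}[Binary inputs]\label{thm:bin}
Let $q=2$ and $1\le d<n/2$. Then
\[
d\log n-d\log\log n-d\log(2d)\le n\,h(n,d)\le n\big(1-\CS(n,d)\big)\le d\log n-\log\log n+4d+4 .
\]
Moreover, for $2\le r<n$,
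\begin{equation}\label{bch}
n\big(1-\CE(n,r)\big)\le\lfloor r/2\rfloor\lceil\log n\rceil+1 .
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{app:bin}.\end{proof}

\textbf{Remarks:} For $q=2$ and $n\to\infty$, it follows that $1-\CS(n,d)\sim h(n,d)\sim d\log n/n$ when $d=n^{o(1)}$. With Theorem~\ref{thm:up}, it also follows that $1-\CE(n,r)\sim\lfloor r/2\rfloor\log n/n$ when $2\le r=n^{o(1)}$. These leading terms come from BCH codes. The term $-\log\log n$ needs coding across windows: by the Hamming bound, a $d$-error-correcting code of length $n$ has at least $d\log n-O_d(1)$ check bits.

\section{State Estimation over Sliding-Window Channels}
\subsection{Plant model}
The plant is
\[
X(t+1)=AX(t)+V(t),\qquad Y(t)=CX(t)+W(t),
\]
and its topological entropy is $h_{lin}=\sum_{|\lambda_i|\ge1}\log|\lambda_i|$, where the $\lambda_i$ are the eigenvalues of $A$. A coder turns the measurements causally into channel inputs, and an estimator forms $\hat X(t)$ causally from the channel outputs. The hypotheses are those of~\cite{sfn19,sfn22}:
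\begin{itemize}
\item[A1:] $(C,A)$ is an observable pair.
\item[A2:] $X(0)$, $V(t)$ and $W(t)$ are uniformly bounded.
\item[A3:] $X(0)$, $V$, $W$ and the channel noise are mutually unrelated, that is, their joint range is the product of their ranges.
\item[A4:] The disturbances $V$ and $W$ may vanish identically.
\item[A5:] Some eigenvalue of $A$ lies outside the closed unit disc.
\end{itemize}
\emph{Bounded estimation is possible} if some coder and estimator keep $\|\hat X(t)-X(t)\|$ bounded uniformly over time, disturbances, channel noise and initial states in a ball about the origin. The following known criterion covers NSE and NSS channels.

\begin{prop}[{\cite[Thm.~2]{sfn22}}]\label{prop:est}
Assume A1--A5 and a finite-state channel with $C_0>0$. Bounded estimation is possible if $h_{lin}<C_0$ and impossible if $h_{lin}>C_0$.
\end{prop}

\subsection{Estimation conditions}
\begin{thm}[NSS channel]\label{thm:estS}
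Assume A1--A5 and an $(n,d)$ NSS channel with $1\le d<n/2$ and entropy $h_{ch}=h(n,d)$. Bounded estimation is impossible if
\[
h_{lin}+\max\{2d/n,\,h_{ch}\}>1 .
\]
It is possible in each of the following cases:
\begin{itemize}
\item[(i)] $d=1$, $q$ is a prime power, and $h_{lin}+\max\{2/n,\,h_{ch}\}<1-\Delta_n/n$, where $\Delta_n\to0$ does not depend on $q$ or on the plant;
\item[(ii)] $q=2$ and $h_{lin}+h_{ch}<1-\big((d-1)\log\log n+d\log(2d)+4d+4\big)/n$;
\item[(iii)] $q$ is a prime power, $n\le q+1$ (or $d=1$ and $n\le2q$), and $h_{lin}+2d/n<1$;
\item[(iv)] $h_{lin}+h(n,2d)<1$.
\end{itemize}
\end{thm}
\begin{proof}Insert Theorems~\ref{thm:up}--\ref{thm:bin} into Proposition~\ref{prop:est}, using Proposition~\ref{prop:eq} for (iii).\end{proof}

\textbf{Remarks:} The sufficient condition in \cite[Thm.~7]{sfn19} is $h_{lin}+2h_{ch}<1$. Case (iv) strictly relaxes this inequality for all parameters. In cases (i) and (ii), the channel entropy is counted only once, as it is in the converse.

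\begin{thm}[NSE channel]\label{thm:estE}
Assume A1--A5 and an $(n,r)$ NSE channel with $1\le r<n$. Bounded estimation is impossible if
\[
h_{lin}+\max\{r/n,\,h(n,\lfloor r/2\rfloor)\}>1 .
\]
It is possible in each of the following cases:
\begin{itemize}
\item[(i)] $r=2d$ and one of the cases (i)--(iii) of Theorem~\ref{thm:estS} holds, with $h_{ch}$ read as $h(n,d)$;
\item[(ii)] $q=2$, $r\ge2$ and $h_{lin}+(\lfloor r/2\rfloor\lceil\log n\rceil+1)/n<1$;
\item[(iii)] $q$ is a prime power, $n\le q+1$ and $h_{lin}+r/n<1$;
\item[(iv)] $h_{lin}+h(n,r)<1$.
\end{itemize}
\end{thm}
\begin{proof}Combine Propositions~\ref{prop:eq} and~\ref{prop:est} with Theorems~\ref{thm:up}--\ref{thm:bin}.\end{proof}

\section{Conclusion}
For one error or two erasures per window, the estimation threshold has been located to within $o(1/n)$, uniformly over prime-power alphabets. For binary channels with any fixed number of errors or erasures per window, it has been located to within $O(n^{-1}\log\log n)$. The coefficient of $\log\log n$ in Theorem~\ref{thm:bin} is not determined here for $d\ge2$. Neither is the threshold for several errors in long windows over a fixed nonbinary alphabet, nor for $d$ proportional to $n$ over a fixed alphabet.

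\appendices

\section{Proofs of Proposition~\ref{prop:eq} and Theorems~\ref{thm:up} and~\ref{thm:low} (Elementary bounds)}\label{app:elem}
One observation is used repeatedly. Suppose that an additive \emph{syndrome map} $\Phi$ on words of length $N$ takes values in a finite abelian group $\mathcal G$, and is injective on the noise words of the $(n,d)$ NSS channel. Then the inputs with any given syndrome form a zero-error code. The largest of these codes has at least $q^N/|\mathcal G|$ words, so
\begin{equation}\label{synd}
1-\CS(n,d)\le N^{-1}\log|\mathcal G| .
\end{equation}

\emph{Proposition~\ref{prop:eq}.} Two inputs have a common NSE output exactly when one admissible erasure set covers all positions where they differ. Subsets of sparse sets are sparse, so this proves the first claim.

Two inputs have a common NSS output exactly when their difference lies in $\cZ_N(d)-\cZ_N(d)$. This set is contained in $\cZ_N(2d)$. Conversely, given $z\in\cZ_N(2d)$, number its nonzero entries from left to right. Write $z=z'-z''$, where $z'$ is supported on the odd-numbered entries and $z''$ on the even-numbered ones. A window contains at most $2d$ nonzero entries, and they are numbered consecutively, so it contains at most $d$ of each kind. Thus $z',z''\in\cZ_N(d)$.

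\emph{Theorem~\ref{thm:up}.} Let $n$ divide $N$. The NSE channel may erase the first $r$ symbols of each successive block of $n$, so $M_N\le q^{N(1-r/n)}$. By Proposition~\ref{prop:eq}, the translates of $\cZ_N(\lfloor r/2\rfloor)$ by the codewords are disjoint, so $M_N\le q^N/|\cZ_N(\lfloor r/2\rfloor)|$. Let $N\to\infty$. The NSS bound is the case $r=2d$.

\emph{Theorem~\ref{thm:low}.} Greedy selection gives $M_N\ge q^N/|\cZ_N(r)|$, which proves both lower bounds.

A sparse support has at most $r\lceil N/n\rceil$ elements. Hence $h(n,r)$ exceeds the entropy of the $(n,r)$ NSE channel by at most $(r/n)\log(q-1)<r/n$. This is the strict improvement of \eqref{oldE}.

The splitting $z\mapsto(z',z'')$ above is injective, and $z'$ and $z''$ have disjoint supports. Pairs of sequences with $(n,d)$-sparse supports form a shift of finite type of entropy $2h(n,d)$. It is irreducible, since any two blocks can be joined by $n$ zeros. The pairs with disjoint supports form a proper subshift, and a proper subshift of an irreducible shift of finite type has strictly smaller entropy~\cite[Cor.~4.4.9]{lm}. So $h(n,2d)<2h(n,d)$.

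Now let $q$ be a prime power. If $n\le q+1$, there is an $[n,n-r,r+1]_q$ MDS code~\cite{ms}. It is zero-error and meets the bound of Theorem~\ref{thm:up}.

If $r=2$ and $n\le2q$, use a shortened Wyner--Ash code. Cut $N=Jn$ positions into $2J$ frames of alternating lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, numbered from $0$. Label the positions within each frame by distinct elements of $\F_q$. If position $i$ lies in frame $k(i)$ and has label $a_i$, set
\[
\Phi(z)=\sum_i z_iD^{k(i)}(1+a_iD)\in\F_q[D].
\]
The nonzero entries of $z\in\cZ_N(1)$ lie in frames at least two apart. So the lowest term of $\Phi(z)$ gives the frame and value of the first error, and the next coefficient gives its label. Subtracting this error and repeating recovers $z$. The syndrome has $2J+1$ coefficients, so \eqref{synd} with $J\to\infty$ gives $\CE(n,2)=\CS(n,1)\ge1-2/n$. \qed

\section{Proof of Theorem~\ref{thm:one}(a) (A bound for every alphabet)}\label{app:unif}
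Write $\rho:=n(1-\CS(n,1))$ and $\Lambda:=q^{nh(n,1)}$. Then $q^{\Delta(n,q)}=q^\rho/\max\{q^2,\Lambda\}$.

\subsection{Size of the noise set}
Considering the last symbol gives $|\cZ_N(1)|=|\cZ_{N-1}(1)|+(q-1)|\cZ_{N-n}(1)|$ for $N\ge n$. Hence $\Lambda=\lambda^n$, where $\lambda>1$ solves $\lambda^n(1-1/\lambda)=q-1$. Since $1-1/\lambda\le\ln\lambda$, and since each block of length $n$ has at most one nonzero entry,
\[
\Lambda\ln\Lambda\ge(q-1)n,\qquad \Lambda\le1+(q-1)n\le qn .
\]
If $q\le n$, then $\ln\Lambda\le2\ln n$, so $\Lambda\ge qn/(4\ln n)$. If $q>n$, then $q^2\ge qn/\ln n$. In both cases,
\begin{equation}\label{Xi}
\max\{q^2,\Lambda\}\ge\Xi/4,\qquad\text{where }\Xi:=\max\{q^2,\,qn/\ln n\}.
\end{equation}
For fixed $q$ and $n\to\infty$, the bound $\Lambda\le qn$ forces $\lambda\to1$. Then $1-1/\lambda\sim\ln\lambda$, so $\Lambda\ln\Lambda\sim(q-1)n$ and
\begin{equation}\label{Lam}
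\Lambda\sim(q-1)n/\ln n .
\end{equation}

\subsection{The code}
The construction combines a Wyner--Ash code with a checksum of Varshamov--Tenengolts type~\cite{vt}. Identify the alphabet with $\{0,\dots,q-1\}\subset\mathbb Z$, so that noise values are integers of modulus less than $q$. By Bertrand's postulate there is a prime $p\in[2q,4q]$. A noise value is determined by its residue modulo $p$. If it is nonzero, it is invertible modulo every prime $P\ge q$.

\emph{Case 1: $n<p^4$.} Take $N=n$ and a prime $P$ between $\max\{n,q\}$ and $2\max\{n,q\}$. There is at most one error, and the sums $\sum_i z_i \bmod p$ and $\sum_i iz_i\bmod P$ give its value and position. By \eqref{synd} and $\ln n<4\ln p$,
\[
q^\rho\le pP\le8q\max\{n,q\}\le32\,\Xi\ln p .
\]

\emph{Case 2: $n\ge p^4$.} Put $y=n^{1/4}\ge p$ and $m=\lfloor\ln y/\ln p\rfloor\ge1$. Then $p^m\le y$ and $m+1\le2\ln y\le y$. Hence
\[
F:=\Big\lfloor\frac{n}{(m+1)p^m}\Big\rfloor\ge\lfloor y^2\rfloor\ge y .
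\]
Take a prime $P\in[F,2F]$, and note that $P>q$. Group $F$ consecutive positions into a \emph{cell}, $p^m$ cells into a \emph{frame}, and $m+1$ frames into a \emph{block}. A block has length at most $n$. So it contains at most one error, and different errors lie in frames at least $m+1$ apart.

Label the cells of each frame by the $p^m$ polynomials $1+g_1D+\dots+g_mD^m$ over $\F_p$. Let $k(i)$ and $g^{(i)}$ be the frame number and cell label of position $i$. The syndrome consists of
\[
\sum_i z_iD^{k(i)}g^{(i)}(D)\in\F_p[D]
\]
together with the sum $\sum iz_i\bmod P$ over each block. Different errors contribute disjoint ranges of powers of $D$. Reading the polynomial from its lowest term therefore gives the value and the cell of every error. The block sum then gives the position modulo $P$, which identifies it within its cell.

For $J$ blocks, the syndrome group has order $p^m(p^{m+1}P)^J$. Also, $n$ is at most $1+1/F$ times the block length. So \eqref{synd} with $J\to\infty$ gives $q^\rho\le(p^{m+1}P)^{1+1/F}$. Here
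\[
p^{m+1}P\le\frac{2pn}{m+1}\le y^5,\qquad (y^5)^{1/F}\le e^{5(\ln y)/y}\le e^2 .
\]
Since $m+1>\ln n/(4\ln p)$, it follows that $q^\rho\le32e^2\,\Xi\ln p$.

In both cases, $\ln p\le3\ln q$ and \eqref{Xi} give $q^{\Delta(n,q)}\le384e^2\ln q<3000\ln q$. \qed

\section{Proof of Theorem~\ref{thm:one}(b) and (c) (Nearly perfect codes)}\label{app:sharp}
Fix a prime power $q$. All vector spaces are over $\F_q$. A \emph{cone} is a finite set of vectors that contains $0$ and is closed under multiplication by scalars.

The \emph{packing density} $\delta(T)$ of a cone $T$ is the largest fraction of $\spn T$ that can be covered by disjoint translates of $T$. Every translate of $T$ lies in one coset of $\spn T$. So the same number results if $\spn T$ is replaced by any finite space containing it, or by a coset of such a space.

The following published result is used.

\begin{lem}[Kabatiansky and Panchenko~\cite{kp}]\label{lem:kp}
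For every prime power $q$, $\delta(B_L)\to1$ as $L\to\infty$. Equivalently, the largest code in $\F_q^L$ with minimum distance at least $3$ has $(1-o(1))\,q^L/(1+(q-1)L)$ words.
\end{lem}

The plan is to construct a slowly growing chain of cones, each of which packs almost perfectly. The syndromes of all earlier errors will lie in one of these cones. A new error will translate that cone into the shell between two much larger members of the chain.

\subsection{Interpolating between two cones}
Call a pair of cones $G\subset G'$ a \emph{step} if there is a linear map $\pi$ from $\spn G'$ to a space $E$ such that $\pi$ maps $G'$ bijectively onto $E$, and $E$ is a disjoint union of $q$ translates of $\pi(G)$. In particular, $|G'|=q|G|$. Taking the product of both cones with a finite vector space gives another step.

For $1\le j\le M$, view $B_j$ as the subset of $B_M$ supported on the first $j$ coordinates.

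\begin{lem}\label{lem:int}
Let $\eta>0$. For all sufficiently large $M$, every step $G\subset G'$ and every $1\le j\le M$, the cone
\[
T:=(G\times B_M)\cup(G'\times B_j)
\]
satisfies $\delta(T)\ge1/(1+\eta)$. The required size of $M$ depends only on $q$ and $\eta$.
\end{lem}

\begin{proof}
Let $e_1,\dots,e_M$ be the unit vectors. The elements of $T$ are the pairs $(g,0)$ with $g\in G'$, and the pairs $(g,ce_i)$ with $c\ne0$, where $g\in G'$ if $i\le j$ and $g\in G$ if $i>j$. Thus
\[
|T|=|G'|\,(1+(q-1)w),\qquad w:=j+(M-j)/q\ge M/q .
\]
Let $Q=q^u>2$, with $u$ to be chosen, and put $L=\lceil w/(Q-2)\rceil$. Arrange the coordinates in an array with $L$ columns, leaving some places empty if necessary. Coordinates $1,\dots,j$ occupy $\lceil j/L\rceil$ \emph{heavy} rows. The other coordinates occupy $\lceil(M-j)/L\rceil$ \emph{light} rows. Put $G_R=G'$ for a heavy row $R$, and $G_R=G$ for a light row.

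The space $E\times\F_q^u$ consists of $Q$ cosets of $E$. Each coset holds one translate of $\pi(G')$, or $q$ disjoint translates of $\pi(G)$. Since
\[
\lceil j/L\rceil+\lceil(M-j)/(qL)\rceil\le w/L+2\le Q,
\]
there are vectors $v_R\in E\times\F_q^u$, one for each row, such that the sets $v_R+\pi(G_R)$ are pairwise disjoint.

Define two linear maps on $\spn G'\times\F_q^M$. Let $\varphi(g,x)\in\F_q^L$ be the vector of column sums of $x$, and let
\[
\psi(g,x)=\pi(g)+\sum_{i}x_iv_{R(i)},
\]
where $R(i)$ is the row of coordinate $i$.

The pair $(\varphi,\psi)$ is injective on $T$. Indeed, if $\varphi=0$, then $x=0$, and $\psi=\pi(g)$ determines $g$. Otherwise $x=ce_i$, and $\varphi$ determines $c$ and the column of $i$. As $G_{R(i)}$ is a cone,
\[
c^{-1}\psi=v_{R(i)}+\pi(c^{-1}g)\in v_{R(i)}+\pi(G_{R(i)}).
\]
This determines the row of $i$, and then $g$.

Let $\mathcal C\subset\F_q^L$ be a largest code of minimum distance at least $3$. For $\alpha\in\F_q^L$ and $\beta\in E\times\F_q^u$, put
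\[
P_{\alpha,\beta}=\{\xi:\ \varphi(\xi)\in\mathcal C+\alpha,\ \psi(\xi)=\beta\}.
\]
Suppose that $\xi+t=\xi'+t'$ with $\xi,\xi'\in P_{\alpha,\beta}$ and $t,t'\in T$. Then $\psi(t)=\psi(t')$. Since $\varphi(T)\subseteq B_L$ and $\mathcal C$ corrects one error, also $\varphi(t)=\varphi(t')$. Hence $t=t'$. So the translates of $T$ by $P_{\alpha,\beta}$ are disjoint.

Each point lies in $P_{\alpha,\beta}$ for exactly $|\mathcal C|$ of the $q^L|G'|Q$ pairs $(\alpha,\beta)$. Taking the largest of these sets gives
\[
\delta(T)\ge\frac{|T|\,|\mathcal C|}{q^L|G'|Q}=\delta(B_L)\,\frac{1+(q-1)w}{Q\,(1+(q-1)L)} .
\]
For fixed $Q$, the right side depends only on $w$. By Lemma~\ref{lem:kp}, it tends to $(Q-2)/Q$ as $w\to\infty$. Choose $Q$ with $(Q-2)/Q>1/(1+\eta)$, and recall that $w\ge M/q$.
\end{proof}

\subsection{A slowly growing chain}
\begin{lem}\label{lem:chain}
For every $\eta>0$ there are a constant $K$ and an infinite, strictly increasing chain of cones $T_0\subset T_1\subset\cdots$ in one vector space such that, for all $i$:
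\begin{itemize}
\item[(i)] $|T_{i+1}|\le(1+\eta)|T_i|$;
\item[(ii)] $\delta(T_i)\ge1/(1+\eta)$;
\item[(iii)] $|\spn T_i|\le K|T_i|$, and $T_{i'}+\spn T_i=T_{i'}$ whenever $|T_{i'}|\ge K|T_i|$.
\end{itemize}
\end{lem}

\begin{proof}
Take $M=(q^s-1)/(q-1)$, with $s$ so large that $q^{2-s}\le\eta$ and Lemma~\ref{lem:int} applies. Then $|B_M|=q^s$.

\emph{1) A coarse chain.} Put $L_a=(q^a-1)/(q-1)$. Let $H$ be an $s\times M$ parity-check matrix of the Hamming code. Order its columns so that, for each $a\le s$, the first $L_a$ of them span a subspace $E_a$ of dimension $a$. Choose subspaces $\mathcal K_0\subset\dots\subset\mathcal K_{M-s}=\ker H$ with $\dim\mathcal K_i=i$. Define cones in $\F_q^M$ by
\[
G_a=B_{L_a}\quad(0\le a\le s),\qquad G_a=B_M+\mathcal K_{a-s}\quad(s\le a\le M),
\]
where $B_0=\{0\}$. Every vector is uniquely the sum of an element of $B_M$ and an element of $\ker H$. In particular, $G_M=\F_q^M$.

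Each pair $G_a\subset G_{a+1}$ is a step. For $a<s$, take $\pi=H$. It maps $G_{a+1}$ bijectively onto $E_{a+1}$, and maps $G_a$ onto the hyperplane $E_a$. For $a\ge s$, take $\pi$ to be the quotient of $\F_q^M$ by a complement of $\mathcal K_{a+1-s}$ in $\ker H$. It maps $G_{a+1}$ bijectively onto the quotient space, and $G_{a+1}$ is a disjoint union of $q$ translates of $G_a$.

Extend this chain to the direct sum of countably many copies of $\F_q^M$ by setting
\[
G_{kM+a}=\F_q^{kM}\times G_a\qquad(k\ge0,\ 0\le a\le M),
\]
with all later coordinates zero. Consecutive cones still form steps, and $G_{kM+s}=\F_q^{kM}\times B_M$.

\emph{2) Two copies that advance in turn.} Work in the product of two such spaces. Stage $k\ge0$ starts at $G_{kM+s}\times G_{kM+s}$. Increase the first index, one unit at a time, up to $(k+1)M+s$. Then do the same with the second index.

During each move, the resting factor is the product of a vector space and $B_M$. After permuting coordinates and absorbing that vector space into the moving factor, the move has the form
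\[
G\times B_M\subset G'\times B_M
\]
for a step $G\subset G'$. Replace the move by the $M$ cones $(G\times B_M)\cup(G'\times B_j)$, $j=1,\dots,M$, the last of which is $G'\times B_M$. List all the resulting cones in order as $T_0,T_1,\dots$.

\emph{3) Verification.} Property (ii) is Lemma~\ref{lem:int}. Within a move, each new cone adds at most $q^2|G|$ points to a set of size at least $q^s|G|$. This gives (i).

Let $U_k=\F_q^{kM}\times\F_q^{kM}$. A cone $T$ of stage $k$ satisfies $T+U_k=T\subseteq U_{k+2}$, so $q^{2Mk}\le|T|\le q^{2M(k+2)}$. Take $K=q^{8M}$. Then $|\spn T|\le|U_{k+2}|\le K|T|$. If $T'$ belongs to stage $k'$ and $|T'|\ge K|T|$, then $k'\ge k+2$. Hence $\spn T\subseteq U_{k'}$, and (iii) follows.
\end{proof}

\subsection{The code}
Fix $0<\varepsilon<1$. Put $\gamma=1+\varepsilon$ and $\eta=\varepsilon^2$, and apply Lemma~\ref{lem:chain}. Choose $m_0$ with $\gamma^{m_0}\ge|T_0|$. For $m\ge m_0$, let $W_m$ be the first member of the chain with at least $\gamma^m$ elements. By (i),
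\begin{equation}\label{Wsize}
\gamma^m\le|W_m|\le(1+\eta)\gamma^m .
\end{equation}
None of these objects depends on $n$. Put
\[
\kappa=\frac{\varepsilon-\varepsilon^2}{(q-1)\gamma(1+\eta)^2},
\]
let $\sigma$ be the least positive integer with $\kappa\sigma\gamma^\sigma\ge n$, and let $b=\lfloor n/\sigma\rfloor$. Then $b\le\kappa\gamma^\sigma$. As $n\to\infty$, we have $\sigma\to\infty$ and $\sigma=O(\ln n)$. Assume $n$ is so large that $b\ge1$ and $\gamma^{\sigma-1}\ge K(1+\eta)$.

\emph{1) Parity-check columns.} For $m\ge m_0$, consider the shell $S_m=W_{m+\sigma}\setminus W_{m+\sigma-1}$. The shells are pairwise disjoint and do not contain $0$. By \eqref{Wsize},
\[
|S_m|\ge\gamma^{m+\sigma-1}(\varepsilon-\varepsilon^2).
\]
By \eqref{Wsize} and (iii), $S_m$ is a union of nonzero cosets of $\spn W_m$. The nonzero scalars permute these cosets in orbits of size $q-1$. Choose one coset from each orbit, and use (ii) to pack it with disjoint translates $v+W_m$. The total number of translates is at least
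\[
\frac{|S_m|}{(q-1)(1+\eta)|W_m|}\ge\kappa\gamma^\sigma\ge b .
\]
Keep $b$ of the vectors $v$. Since $cv+W_m=c(v+W_m)$ for $c\neq0$, the $(q-1)b$ sets $cv+W_m$ are pairwise disjoint subsets of $S_m$.

Cut $N=Jb$ positions into frames of length $b$, numbered $m_0,\dots,m_0+J-1$. Assign the $b$ vectors chosen for $S_m$ to the positions of frame $m$. Write $v_i$ for the vector of position $i$, and set $\Phi(z)=\sum_iz_iv_i$.

\emph{2) Decoding.} Let $z\in\cZ_N(1)$ be nonzero, and let its last nonzero entry be $z_i=c$, in frame $m$. We claim that
\begin{equation}\label{last}
\Phi(z)\in cv_i+W_m\subseteq S_m .
\end{equation}
Use induction on the weight, and let $z'$ be $z$ with entry $i$ set to zero. If $z'=0$, the claim holds because $0\in W_m$. Otherwise, the last nonzero entry of $z'$ is at least $n\ge\sigma b$ positions before $i$, so it lies in a frame $m'\le m-\sigma$. By induction, $\Phi(z')\in S_{m'}\subseteq W_{m'+\sigma}\subseteq W_m$. This proves \eqref{last}.

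For different pairs $(i,c)$, the sets $cv_i+W_m$ are disjoint, and none contains $0$. So $\Phi(z)$ shows whether $z=0$ and, if not, determines $(i,c)$. Subtracting $cv_i$ and repeating recovers $z$. Hence $\Phi$ is injective on $\cZ_N(1)$.

\emph{3) Rate.} All values of $\Phi$ lie in $\spn W_{m_0+J+\sigma}$. By (iii), this space has at most $K(1+\eta)\gamma^{m_0+J+\sigma}$ elements. Letting $J\to\infty$ in \eqref{synd} gives
\[
\rho=n\big(1-\CS(n,1)\big)\le\frac nb\log\gamma=\sigma\log\gamma+O(\sigma^2/n).
\]
Put $\Gamma=\gamma^{\sigma-1}$. The minimality of $\sigma$ gives $\Gamma\ln\Gamma<n(\ln\gamma)/\kappa$, so
\[
\Gamma\le(1+o(1))\,\frac{\ln\gamma}{\kappa}\cdot\frac n{\ln n}.
\]
Therefore
\[
\limsup_{n\to\infty}\Big(\rho-\log\frac{(q-1)n}{\ln n}\Big)\le\log\frac{(1+\varepsilon)^2(1+\varepsilon^2)^2\ln(1+\varepsilon)}{\varepsilon(1-\varepsilon)} .
\]
The right side tends to $0$ as $\varepsilon\to0$. On the other hand, $\rho\ge nh(n,1)=\log\Lambda$ by Theorem~\ref{thm:up}. Together with \eqref{Lam}, this proves part (b).

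For part (c), let $\theta>0$. The bound $\ln(3000\ln q)/\ln q$ of part (a) tends to $0$ as $q\to\infty$. So there is $q_0$ such that $\Delta(n,q)\le\theta$ for all $q\ge q_0$ and all $n\ge3$. For each of the finitely many prime powers $q<q_0$, part (b) gives $\Delta(n,q)\le\rho-nh(n,1)\to0$. Hence $\Delta_n\le\theta$ for all large $n$. \qed

\section{Proof of Theorem~\ref{thm:bin} (Binary inputs)}\label{app:bin}
Here $q=2$. The middle inequality of the theorem is contained in Theorem~\ref{thm:up}.

\subsection{Lower bound on the entropy}
Let $\ell=\lceil n/\log n\rceil$. Consider words made of segments of length $\ell$ and weight at most $d$, separated by $n-1$ zeros. No window meets two segments, so these words have $(n,d)$-sparse support. Each segment has at least $\max\{1,(\ell/d)^d\}$ possible values, and $\ell+n-1\le n(1+1/\log n)$. With $x=\log\big(n/(d\log n)\big)\le\log n$, this gives
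\[
n\,h(n,d)\ge\frac{d\max\{x,0\}}{1+1/\log n}\ge d(x-1),
\]
which is the first inequality of the theorem.

\subsection{BCH checks}
Let $m=\lceil\log n\rceil$, and take distinct $\alpha_1,\dots,\alpha_n\in\F_{2^m}$. For $z\in\F_2^n$, put $s_0=\sum_iz_i$ and $s_j=\sum_iz_i\alpha_i^j$ for $j\ge1$. Then $s_{2j}=s_j^2$. By the Vandermonde determinant, a nonzero $z$ with $s_0=\dots=s_{t-1}=0$ has weight greater than $t$.

Call $s_0$ and $s_1,s_3,\dots,s_{2d-3}$ the \emph{local checks}; for $d=1$ there is only $s_0$. They take $1+(d-1)m$ bits. If they vanish and $z\ne0$, then $z$ has weight at least $2d$. If $s_{2d-1}$ vanishes as well, the weight is at least $2d+2$. This is the extended BCH code~\cite{ms}, with at most $dm+1$ check bits. Taking $d=\lfloor r/2\rfloor$ proves \eqref{bch}.

If $m<4d$, then $\log\log n\le2+\log d\le d+1$. In this case $dm+1\le d\log n-\log\log n+2d+2$, and the theorem follows. Assume from now on that $m\ge4d$.

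\subsection{Compressing the last check}
Let $k\ge0$ be the largest integer with $K:=2^k\le m/(4d)$. Then $K>m/(8d)$ and $2dK\le m/2\le m-k$. Write field elements as $m$-bit strings in a fixed basis. Number the $\alpha_i$ so that the strings $\beta_i=\alpha_i^{2d-1}$ are lexicographically nondecreasing in $i$.

Cut $N=Jn$ positions into $J$ blocks of length $n$. Let $\mathcal D$ be the set of nonzero $z\in\cZ_N(2d)$ whose local checks vanish in every block. Each block of such a word is either zero, or has weight exactly $2d$ and $s_{2d-1}\ne0$. So the vector $\Sigma(z)\in\F_{2^m}^J$ of the block values of $s_{2d-1}$ is nonzero for every $z\in\mathcal D$.

We bound the number of values that $\Sigma$ takes on $\mathcal D$. Suppose that two consecutive blocks are nonzero, with ones at the offsets $a_1<\dots<a_{2d}$ and $a'_1<\dots<a'_{2d}$. The interval from the $j$th one of the first block to the $j$th one of the second contains $2d+1$ ones. Its endpoints are therefore at least $n$ apart, which means that $a'_j\ge a_j$.

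Now consider a maximal run of $t$ nonzero blocks. For each $j$, the first $k$ bits of $\beta_{a_j}$ form a nondecreasing sequence along the run, with values in a set of size $K$. There are $\binom{K+t-1}{t}\le2^{K+t}$ such sequences. These $2d$ sequences determine the first $k$ bits of $s_{2d-1}=\sum_j\beta_{a_j}$ in every block of the run. Allowing the other $m-k$ bits to be arbitrary, $\Sigma$ takes at most
\[
2^{2dK+(m-k+2d)t}\le2^{(m-k)+(m-k+2d)t}
\]
values on the run. A word with $J_0$ zero blocks has at most $J_0+1$ runs, and there are at most $2^J$ choices for the set of zero blocks. Hence
\[
|\Sigma(\mathcal D)|\le2^J\max_{0\le J_0\le J}2^{(m-k)(J_0+1)+(m-k+2d)(J-J_0)}\le2^{R},\qquad R:=(m-k+2d+1)J+m .
\]

A uniformly random $\F_2$-linear map from $\F_{2^m}^J$ to $\F_2^{R+1}$ sends a given nonzero vector to zero with probability $2^{-R-1}$. By the union bound, some such map $\Psi$ is nonzero on all of $\Sigma(\mathcal D)$.

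Consider the linear code defined by the local checks in every block together with $\Psi(\Sigma(z))=0$. It contains no nonzero word of $\cZ_N(2d)$, so it is zero-error by Proposition~\ref{prop:eq}. It has at most $J(1+(d-1)m)+R+1$ check bits. Letting $J\to\infty$,
\[
n\big(1-\CS(n,d)\big)\le dm-k+2d+2\le d\log n-\log\log n+3d+\log d+5,
\]
where $m\le\log n+1$ and $k>\log\log n-\log(8d)$ were used. Since $\log d\le d-1$, the theorem follows. \qed

\end{document}
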